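# Minimax Regret for Decentralized Multi-Agent Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized multi-agent stochastic shortest path problem (Dec-MASSP), $n$ agents must learn to reach a common goal at low cost without a central controller. We study this problem when transitions and costs are linear in features of dimension $nd$. Chavan, Trivedi and Hemachandra proved a regret lower bound of order $2^{-n}d\sqrt{KB^*/n}$ over $K$ episodes, where $B^*$ is the largest optimal cost-to-go. We raise it to
$$\Omega\Big(B^*nd\sqrt K+B^*n^2d^2\log\Big(1+\frac{KB^*}{c_{\min}n^2d^2}\Big)\Big),$$
where $c_{\min}$ is the smallest one-step cost. The second term is new even for one agent, and it rules out guarantees that are free of $c_{\min}$. We also give a decentralized algorithm that averages at most $nd$ scalars over the network. Under mild conditions on the parameters, its regret matches the lower bound up to an absolute constant.

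## 1 Introduction

In a stochastic shortest path (SSP) problem, an agent pays a cost at every step until it reaches a goal [3]. When the dynamics are unknown, a learner is judged by its *regret*, the cost it pays over $K$ episodes beyond that of an optimal policy. For linear mixture dynamics of dimension $d$, the regret is known to lie between $\Omega(dB^*\sqrt K)$ [14] and $\widetilde O(dB^*\sqrt K+d^2B^*)$ [6]. The upper bound hides powers of $\log K$ and $\log(1/c_{\min})$.

Trivedi and Hemachandra [18] introduced a version with $n$ agents, private costs and feature dimension $nd$. Chavan, Trivedi and Hemachandra [4] gave its first lower bound, $\Omega(2^{-n}d\sqrt{KB^*/n})$. They asked how the regret depends on communication and how it compares with single-agent regret. Their bound vanishes exponentially in $n$, which leaves the following question.

*What is the minimax regret of a linear Dec-MASSP as a function of $n$, $d$, $B^*$, $c_{\min}$ and $K$?*

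One step is easy. If all agents move together and split the action coordinates, the single-agent instances of [14] give $\Omega(ndB^*\sqrt K)$ for $K$ of order at least $(nd)^2$. We regard that bound as essentially known. Going beyond it raises three difficulties.

(i) **Learning at many scales.** The instances of [4, 14] hide one bit in each coordinate of the parameter. Ours hide a real number, and the agents pay for each of its successive digits.

(ii) **Confidence sets of the right size.** The usual ellipsoids have squared radius of order $nd\log t$ at time $t$, which is too large for a matching upper bound. We use an estimator that forgets at a rate proportional to the information it receives.

(iii) **The logarithm in the leading term.** Optimal designs remove this logarithm in linear bandits. In an SSP, however, the information collected by a policy depends on the unknown dynamics. We stop a trajectory once two plausible models give it very different likelihoods. One design then serves all plausible models.

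Our contributions are as follows.

- **Regret lower bound.** We prove the bound in the abstract on a three-node network with uniform costs, for every communication protocol (Theorem 2).
- **Matching upper bound.** We give a deterministic decentralized algorithm whose leading term is $O(ndB^*\sqrt K)$, with no logarithmic factor (Theorem 3). Together the bounds determine the minimax regret up to a constant over a wide range of parameters (Corollary 1).
- **Role of communication.** The algorithm needs at most $nd$ network averages in total, and none if the costs are known.

### 1.1 Related work

**Learning in the tabular setting.** Rosenberg et al. [15] proved near-optimal bounds for tabular SSPs. For tabular finite-horizon problems, regret bounds with no dependence on the horizon are known [21], as are bounds with no logarithm in the leading term [20]. Theorem 2 shows that the first kind of guarantee has no analogue for linear mixture SSPs.

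**Function approximation in SSPs.** Min et al. [14] introduced linear mixture SSPs. Their upper bound was improved by Chen et al. [5] and Di et al. [6]. To our knowledge, [14] and [6] are the best earlier lower and upper bounds. Our results sharpen both already for $n=1$, although the algorithm of [6], unlike ours, is computationally efficient.

**Decentralized multi-agent SSP.** We use the model of [4, 18] and, like [4], uniform costs in the hard instances. Table 1 compares the bounds.

**Techniques.** Our instances combine a quadratic bandit loss, as in Shamir [17], with noise that becomes small near the optimum. Lumbreras et al. [13] proved an $\Omega(d\log(T/d))$ lower bound over $T$ rounds for quantum bandits with such noise. We use the van Trees inequality [7], which Keskin and Zeevi [10] applied to regret.

The algorithm adapts discounted least squares [16], the online Newton analysis [8], uncertainty-dependent weights [6], and the separation of known from unknown transitions [9, 15]. It also uses elimination with optimal designs [11, 12] and the confidence levels of MOSS [1].

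| Reference | Agents | Upper bound | Lower bound |
|---|---|---|---|
| [14] | $1$ | $\widetilde O(DB\sqrt{K/c_{\min}})$ | $\Omega(DB\sqrt K)$ |
| [6] | $1$ | $\widetilde O(DB\sqrt K+D^2B)$ | – |
| [18] | $n$ | $\widetilde O(B^{1.5}d\sqrt{nK/c_{\min}})$ (see Remark 2) | – |
| [4] | $n$ | – | $\Omega(2^{-n}d\sqrt{KB/n})$ |
| **This work** | $n$ | $O(DB\sqrt K+D^2B\log(KH))$ | $\Omega(DB\sqrt K+D^2B\log(KH))$ |

*Table 1. Here $D=nd$, $B$ bounds $B^*$, and $H=B/c_{\min}$. The last row holds under the conditions of Corollary 1.*

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

There are $n$ agents on a finite set $\mathcal V$ of nodes. The global state space is $\mathcal S=\mathcal V^n$, and the joint action space $\mathcal A=\prod_i\mathcal A_i$ is finite. An episode starts at $s_{\rm init}$ and ends at the absorbing state $\mathbf g=(g,\dots,g)$. Until then, agent $i$ pays $c_i(s,a)\in[c_{\min},1]$ at each step, where $c_{\min}>0$. The global cost is $c=\frac1n\sum_ic_i$.

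We assume that some policy is proper, meaning that it reaches $\mathbf g$ almost surely from every state. Then an optimal deterministic stationary policy exists, and its value $V^*$ solves the Bellman equation [3]. Let $B^*=\max_sV^*(s)$, let $B\ge B^*$ be a known bound, and put
$$D=nd,\qquad H=B/c_{\min},\qquad L=\log(2DH).$$
Logarithms are natural, and $\|y\|_A^2=y^\top Ay$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

### 2.2 Problem formulation

**Assumption 1.** There are known features $\phi,\psi$ with values in $\mathbb R^{nd}$, $d\geq2$, and unknown $\theta,w$, such that $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$ and $c(s,a)=\langle\psi(s,a),w\rangle$.

Following [4], we call this an LM-MASSP. A *model* is a pair $f=(\theta,w)$ that defines a problem as above with $B^*\le B$. We write $P_f,c_f,V_f,\pi_f$ for its kernel, cost, optimal value and a fixed optimal policy. The set of models is $\mathcal F$, and the true model is $f^*=(\theta^*,w^*)$.

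**Algorithm.** Each agent sees the global state, its own actions and costs, and the messages it receives. The features and $K,B,c_{\min}$ are known. Our lower bound also allows randomization and full sharing of information.

**Performance criteria.** The regret is
$$R(K)=(\text{total global cost of the }K\text{ episodes})-KV^*(s_{\rm init}).\tag{1}$$
The minimax regret $\mathfrak R$ is the supremum, over networks, action sets and features, of $\inf_{\rm algorithms}\sup_{\rm instances}\mathbb E[R(K)]$, with $n,d,B,c_{\min},K$ fixed.

## 3 Our approach

### 3.1 Construction of hard-to-learn LM-MASSP instances

Let $D\ge3$ and $H\ge16$. Put $m=D-2$ and $\eta=4/H\le1/4$. The network has an origin $o$, a detour $b$ and a goal $g$. Write $\mathbf o=s_{\rm init}$ and $\mathbf b$ for the states in which all agents are at $o$ and at $b$. Each agent pays $c_{\min}$ in every state other than $\mathbf g$.

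Let $\mathcal X\subset[-1,1]$ be a finite set within distance $(10^{-5}\eta/K)^{1/2}$ of every point of $[-1,1]$. The joint action space is $\mathcal X^m$, with the coordinates divided among the agents as evenly as possible. An instance is indexed by $x\in[-1,1]^m$. Define
$$\ell(a,x)=\frac{\|a-x\|^2}{16m}\le\frac14,\qquad \ell^*(x)=\min_a\ell(a,x)\le\frac{10^{-6}\eta}{K}.$$
The transitions from $\mathbf o$ are
$$\mathbb P(\mathbf g|\mathbf o,a)=\eta,\qquad \mathbb P(\mathbf b|\mathbf o,a)=(1-\eta)\big(\eta+\ell(a,x)\big),\tag{2}$$
and otherwise the state remains $\mathbf o$. From $\mathbf b$ the agents return to $\mathbf o$ with probability $\eta$ and otherwise stay. Every other state leads to $\mathbf g$.

**Lemma 1.** These instances satisfy Assumption 1 with features that do not depend on $x$. Moreover, $\|\theta\|\le\sqrt D$ and $\|\sum_{s'}\phi(s'|s,a)V(s')\|\le B\sqrt D$ for every $V:\mathcal S\to[0,B]$.

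The two norm bounds are the normalization used in [14, 18].

**Why are these instances hard?** A step at $\mathbf o$ gives one noisy measurement of $\|a-x\|^2$. After $t\ge m^2$ such measurements, the expected loss is still at least of order $m^2/t$. There are about $KH$ measurements, and a detour costs $B/4$ on average. Summing the harmonic series gives the logarithmic term. The baseline detour probability $\eta$ keeps the noise from vanishing completely, which gives the $\sqrt K$ term.

### 3.2 Construction of a matching algorithm

Let $B\ge1$. After a change of features (Appendix C), we may assume that
$$\|\theta\|\le2\sqrt D\ \text{ for every model},\qquad \sum_{s'}\|\phi(s'|s,a)\|\le D.\tag{3}$$
For a large absolute constant $C_0$, set
$$W=\lceil C_0(KDL)^4\rceil,\quad \beta=16(D+\log W),\quad U=D+4\beta D\log(9\beta H^2W^2),\quad\kappa=e^{36}.$$
All arbitrary choices below follow a fixed rule known to every agent.

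**Ellipsoids.** Consider an ellipsoid $\mathcal E=\{\theta:\|\theta-\hat\theta\|_\Sigma\le1\}$. Transitions with $\phi=0$ never occur and are omitted from all sums. For the others, write $\phi=\phi(s'|s,a)$ and define
$$r=\|\phi\|_{\Sigma^{-1}},\qquad M=|\langle\phi,\hat\theta\rangle|+r,\qquad \lambda(s,a)=\frac1{\max\{1,\sum_{s'}r^2/M\}},$$
$$z(s,a,s')=\frac{\lambda\phi}M,\qquad J(s,a)=\lambda\sum_{s'}\frac{\phi\phi^\top}M,\qquad u(s,a)=\operatorname{tr}(\Sigma^{-1}J)=\min\Big\{1,\sum_{s'}\frac{r^2}M\Big\}.$$
Note that $J\preceq u\Sigma$.

The algorithm maintains an ellipsoid $\mathcal E_t$, starting from $\hat\theta_1=0$ and $\Sigma_1=I/\beta$. After every step it evaluates $z_t,J_t,u_t$ on the observed transition, using $\mathcal E_t$, and sets
$$\widetilde\Sigma_t=\Sigma_t+J_t/\beta,\qquad \hat\theta_{t+1}=\widetilde\Sigma_t^{-1}(\Sigma_t\hat\theta_t+z_t/\beta),\qquad \Sigma_{t+1}=e^{-u_t/(4D\beta)}\widetilde\Sigma_t.\tag{4}$$

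**Communication.** Let $\chi_t=1$ if $\psi(s_t,a_t)$ lies outside the span of the earlier cost features, and $\chi_t=0$ otherwise. When $\chi_t=1$, the agents average their current costs over the network. This happens at most $D$ times. At all other steps, linearity determines the global cost. Each agent can therefore simulate the whole algorithm and play its own component of the joint action.

**Snapshots and legs.** A *snapshot* $\sigma$ stores the current ellipsoid and the cost data seen so far. Let $\mathcal C_\sigma$ be the set of models that agree with these data and have $\theta$ in this ellipsoid. A superscript $\sigma$ marks quantities computed from the snapshot. Put $h^\sigma(s,a)=u^\sigma(s,a)$ if $\psi(s,a)$ lies in the stored span, and $h^\sigma(s,a)=1$ otherwise.

For $f\in\mathcal C_\sigma$, the *leg* $(\sigma,f)$ follows $\pi_f$ from the current state. Numbering its steps from $1$, it stops after the first step $\tau$ at which one of the following holds:

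1. $s_{\tau+1}=\mathbf g$;
2. $\sum_{t\le\tau}h^\sigma_t\ge1$;
3. two of the likelihoods $\prod_{t\le\tau}P_{f'}(s_{t+1}|s_t,a_t)$, $f'\in\mathcal C_\sigma$, differ by a factor greater than $\kappa$.

The *width* of the leg is $\sum_{t\le\tau}h_t^\sigma$, which is at most $2$. The leg is *interrupted* if $s_{\tau+1}\ne\mathbf g$. It is *fresh* if $\sigma$ was taken at its start.

Fix a reference model in $\mathcal C_\sigma$. Let $\mu_\sigma(f)$ and $A_\sigma(f)$ be the expectations, in that model, of the width and of $\sum_{t\le\tau}J^\sigma_t$ for the leg $(\sigma,f)$ started at $s_{\rm init}$.

**Epochs.** Each episode begins with a *main leg*. If that leg is interrupted, the episode is finished by *recovery legs*, which are fresh legs with an arbitrary $f\in\mathcal C_\sigma$.

Main legs are chosen in epochs $j=0,1,\dots$, using sets $\mathcal F=\mathcal F_0\supseteq\mathcal F_1\supseteq\cdots$. In epoch $j$, let $\mathcal G_\sigma=\mathcal C_\sigma\cap\mathcal F_i$ for the largest $i\le j$ that makes this set nonempty. Put $N_j=2^j$ and $\gamma_j=\lceil32(D+\log(K/N_j))\rceil$. The epoch has two stages of $N_j$ episodes each, so $N_j\le K$ in every epoch that begins.

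- *Scouting.* Each episode takes a new snapshot $\sigma$ and uses an $f\in\mathcal G_\sigma$ maximizing $\mu_\sigma(f)$. Let $\bar\mu_j$ be the smallest of these $N_j$ maxima, attained at the snapshot $\sigma_j$.
- *Measuring.* Let $\sigma=\sigma_j$. Choose $f_1,\dots,f_{N_j}\in\mathcal G_\sigma$ to maximize the determinant of $\Lambda=\gamma_j\Sigma^\sigma+\sum_kA_\sigma(f_k)$. Use the main legs $(\sigma,f_k)$, and let $\hat z,\hat J$ be the sums of $z^\sigma_t,J^\sigma_t$ over their steps. Set
$$\mathcal F_{j+1}=\big\{(\theta,w)\in\mathcal F_j\cap\mathcal C_\sigma:\ \|\hat z-\hat J\theta\|^2_{\Lambda^{-1}}\le16\kappa\gamma_j\big\}.$$

The maxima exist because there are finitely many deterministic stationary policies.

**Runs.** The procedure so far is the first *run*. A run is aborted when its cost reaches $BW$, when $W$ of its legs have ended, or when a snapshot has $\mathcal C_\sigma=\emptyset$. The next run resets the ellipsoid, keeps the cost data, and uses only recovery legs, under the same abort rule.

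## 4 Theoretical results

We first describe the optimal behavior in the instances of Section 3.1. Call a step taken at $\mathbf o$ a *trial* if it does not lead to $\mathbf g$. Let $T$ be the number of trials in $K$ episodes, and let $a_1,\dots,a_T$ be their actions.

**Theorem 1 (Structure of the optimal value and policy).** In instance $x$:

(a) it is optimal to play a minimizer of $\ell(\cdot,x)$ at $\mathbf o$;

(b) $B/2\le B^*\le B$;

(c) every algorithm satisfies $\mathbb E[R(K)]=\frac B4\,\mathbb E\sum_{t\le T}\big(\ell(a_t,x)-\ell^*(x)\big)$.

Our main result is the following.

**Theorem 2 (Lower bound on regret).** Let $nd\ge3$, $B\ge16c_{\min}$ and $KB/c_{\min}\ge(nd)^2$. For every algorithm and communication protocol, there is an instance $x$ such that
$$\mathbb E[R(K)]\ \ge\ 2^{-15}B\left(nd\sqrt K+n^2d^2\log\Big(1+\frac{KB}{c_{\min}n^2d^2}\Big)\right).$$

The first term exceeds the bound of [4] by a factor of order $2^nn^{3/2}\sqrt{B^*}$. The second tends to infinity as $c_{\min}\to0$ with $n,d,B,K$ fixed.

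**Theorem 3 (Upper bound on regret).** Let $B\ge1$. On every LM-MASSP with $B^*\le B$, and for every $K\geq1$, the algorithm of Section 3.2 satisfies
$$\mathbb E[R(K)]\lesssim BD\sqrt K+BD(D+\log L)L.$$
It averages at most $D$ scalars over the network. If the cost function is known, it needs no communication.

**Corollary 1 (Minimax regret).** Let $D\ge3$, $B\ge1$, $H\ge16$ and $\log\log H\le D$. If $KH\ge D^3$, then
$$\mathfrak R\asymp B\,nd\sqrt K+B\,n^2d^2\log(KB/c_{\min}).$$
If $H\ge D^3$, then $\mathfrak R\asymp B\,nd\sqrt K+B\,n^2d^2\log(B/c_{\min})$ for every $K\ge1$.

*Proof.* If $KH\ge D^3$, then $\log(1+KH/D^2)\ge\frac13\log(KH)$ and $L\le2\log(KH)$. If $H\geq D^3$, then also $L\le2\log H$. In both cases $\log L\lesssim D$. Apply Theorems 2 and 3. ∎

**Remark 1.** Passing from one agent with dimension $d$ to $n$ agents multiplies the two terms by $n$ and $n^2$. This gives the separation asked for in [4]. The increase comes from the dimension alone, because Theorem 2 also applies to a central controller while Theorem 3 is decentralized.

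**Remark 2.** In [4], the bound of [18] is read as a bound on the regret (1). It cannot hold in that form. For $d=2$, $B=16$, $c_{\min}=1$ and $K=n^2$, it gives $\widetilde O(n^{3/2})$, whereas Theorem 2 gives $\Omega(n^2)$. The total cost on these instances has second moment $O(K^2)$, so a bound with failure probability $K^{-2}$ would also hold in expectation. The regret in [18] itself is defined through estimated costs.

## 5 Outline of proofs

Theorem 1 is a direct computation. Here we state the lemmas behind the other two theorems. The appendix contains all proofs.

### 5.1 Proof sketch of Theorem 2

Draw $x$ from a smooth prior, and condition on all randomness other than $x$ and the outcomes of the trials. What remains is the following estimation problem.

**Lemma 2.** Let $x$ have density $\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^m$. Let $a_t\in[-1,1]^m$ be a function of $y_1,\dots,y_{t-1}$. Given $x$ and the past, let $y_t$ be Bernoulli with mean $\eta+\ell(a_t,x)$. Then, for every fixed $T$, the sum $S_T=\sum_{t\le T}\mathbb E\,\ell(a_t,x)$ satisfies
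$$S_T\ge\frac{m^2}8\log\Big(1+\frac T{20m^2}\Big)\qquad\text{and}\qquad S_T\ge\min\Big\{\frac T{320},\frac{m\sqrt{\eta T}}4\Big\}.$$

There are at least $KH/16$ trials with probability at least $1/2$, and Theorem 1(c) converts $S_T$ into regret.

### 5.2 Proof sketch of Theorem 3

The first lemma bounds the total width of the fresh legs.

**Lemma 3.** In every run, conditionally on the history before it:

(a) $\sum_t(u_t+\chi_t)\le U$;

(b) with probability at least $1-1/W$, we have $\theta^*\in\mathcal E_t$ throughout the run;

(c) on that event, each completed fresh leg has width at most $8\sum(u_t+\chi_t)$, summed over its steps.

The second lemma controls a leg in terms of its expected width.

**Lemma 4.** Let $f,f',f''\in\mathcal C_\sigma$, and let $\Delta$ be the difference of the transition parameters of $f'$ and $f$. Run the leg $(\sigma,f)$ in the model $f'$ from any state $s_1\neq\mathbf g$. Put $\mu=\mathbb E_{f'}\sum_{t\le\tau}h_t^\sigma$ and $Q=\mathbb E_{f'}\sum_{t\le\tau}\Delta^\top J^\sigma_t\Delta$. Then:

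(a) $\mathbb E_{f'}\sum_{t\le\tau}F(s_t,a_t)\le\kappa\,\mathbb E_{f''}\sum_{t\le\tau}F(s_t,a_t)$ for every $F\ge0$;

(b) the leg is interrupted with probability at most $28\mu$;

(c) its expected cost is at most $V_f(s_1)+5B\sqrt Q+40B\mu$;

(d) given any initial part of the leg, its expected remaining cost is at most $100B$.

These two lemmas show that the recovery legs cost $O(BU)$ in total. The main legs are handled by the last lemma.

**Lemma 5.** Condition on the history before the measuring stage of epoch $j$, and suppose that $f^*\in\mathcal F_j\cap\mathcal C_{\sigma_j}$. Outside an event of probability at most $N_j/K$, if the stage is completed, then $f^*\in\mathcal F_{j+1}$ and
$$\|\theta-\theta'\|^2_{A_{\sigma_j}(f)}\lesssim\gamma_jD/N_j\qquad\text{for all }f=(\theta,w),\ f'=(\theta',w')\in\mathcal F_{j+1}.$$

A main leg in the next epoch then has regret $O(B\sqrt{\gamma_jD/N_j}+B\bar\mu_j)$. Over all episodes, the first part sums to $O(BD\sqrt K)$. Scouting charges the second part to the widths of fresh legs, so it sums to $O(BU)$.

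## 6 Discussion

In the range of Corollary 1, the minimax regret has two parts. One is a statistical cost of order $B\,nd\sqrt K$. The other is a cost of order $Bn^2d^2$ for each digit of precision to which the dynamics must be learned. When the global state is observed, communication beyond $nd$ scalar averages improves the worst case by at most a constant factor.

Our hard instances use one more node and larger action sets than those of [4]. Our algorithm has large constants, is not computationally efficient, and needs $K$, $B$ and $c_{\min}$. The bounds need not match when $KH<D^3$ or when $H$ is more than doubly exponential in $D$. These ranges remain open, as do the variants with noisy private costs or only local observations of the state.

# Appendix

Appendices A–C prove the theorems. Appendix D proves the lemmas.

## A Proof of Theorem 1

Every policy is proper, and a detour has expected cost $c_{\min}/\eta=B/4$. A stationary policy that plays $a$ at $\mathbf o$ therefore has $V(\mathbf b)=B/4+V(\mathbf o)$. By (2),
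$$V(\mathbf o)=\frac B4\Big[1+\frac{1-\eta}\eta\big(\eta+\ell(a,x)\big)\Big].$$
This gives (a). Since $B^*=V^*(\mathbf b)$ and $\ell^*(x)\le\eta$, it also gives (b).

Generate a step at $\mathbf o$ by first tossing an independent *exit coin* with success probability $\eta$. If the coin fails, the step is a trial, and it leads to $\mathbf b$ with probability $\eta+\ell(a_t,x)$. The expected number of steps at $\mathbf o$ is $K/\eta$, and $\mathbb ET=K(1-\eta)/\eta$. The expected total cost is thus
$$\frac{KB}4+\frac B4\,\mathbb E\sum_{t\le T}\big(\eta+\ell(a_t,x)\big).$$
Subtracting $KV^*(\mathbf o)$ gives (c). ∎

## B Proof of Theorem 2

Draw $x$ from the prior of Lemma 2. Condition on the exit coins, the sequence of detour durations and the algorithm's random seeds. These are independent of $x$ and of the randomness deciding the trials. Now $T$ is fixed, and each $a_t$ is a function of the earlier trial outcomes, so Lemma 2 applies.

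If $T<K/(4\eta)$, then the first $\lfloor K+K/(4\eta)\rfloor$ exit coins contain at least $K$ successes. The expected number of successes among them is at most $K/2$. By Markov's inequality, $T\ge K/(4\eta)=KH/16$ with probability at least $1/2$.

Suppose that this event holds. Using $m\ge D/3$ and $\log(1+\alpha y)\ge\alpha\log(1+y)$ for $\alpha\in[0,1]$, we get
$$S_T\ge\frac{m^2}8\log\Big(1+\frac{KH}{320m^2}\Big)\ge\frac{D^2}{2560}\log\Big(1+\frac{KH}{D^2}\Big).$$
Since $KH\ge D\sqrt{KH}\ge4D\sqrt K$, we also get
$$S_T\ge\min\Big\{\frac{KH}{5120},\frac{m\sqrt K}8\Big\}\ge\frac{D\sqrt K}{1280}.$$
Hence $S_T\ge\Psi/3840$, where $\Psi=D\sqrt K+D^2\log(1+KH/D^2)\ge3$.

Finally, $\mathbb E[T\ell^*(x)]\le10^{-6}$. By Theorem 1(c), the regret averaged over $x$ is at least
$$\frac B4\Big(\frac\Psi{7680}-10^{-6}\Big)\ge2^{-15}B\Psi.$$
Some instance has at least this regret. ∎

## C Proof of Theorem 3

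The communication claims were established in Section 3.2. If the cost function is known, each agent evaluates the global cost itself.

**Normalization.** We use a barycentric spanner [2]. The kernels $P_f$ form a bounded set that spans a space of dimension $D'\le D$. Choose $D'$ of them whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, every $P_f$ is a combination of these with coefficients in $[-2,2]$. Using them as features, padded with zeros, gives (3).

**Constants.** The definitions give $U\lesssim(\log C_0)^2D(D+\log K+\log L)(L+\log K)$. Apply $y\log K\le2y\log y+2\sqrt K$ with $y=D$ and $y=L$, and use $\log^2K\lesssim\sqrt K$. This yields
$$U\lesssim(\log C_0)^2\big(D\sqrt K+D(D+\log L)L\big).\tag{5}$$
Hence $(K+U)^2/W\lesssim(\log C_0)^4/C_0$. Fix $C_0$ so that this ratio is a sufficiently small absolute constant. In particular, $1+U\le W$. By (5), it suffices to show that $\mathbb E[R(K)]\lesssim BD\sqrt K+BU$.

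**Step 1: aborted runs.** For the analysis, a leg cut short by an abort is continued virtually to its stopping time. Call a leg *sound* if $\theta^*\in\mathcal E_t$ at all times of its run up to and including its start. Soundness is decided when the leg starts, and it implies $f^*\in\mathcal C_\sigma$. So Lemma 4 applies to each sound leg, conditionally on the past.

A run has at most $W$ legs and costs at most $2BW$. By Lemma 3(b), its unsound legs have expected number at most $1$ and expected actual cost at most $2B$. By Lemma 3, allowing for one virtual continuation,
$$\mathbb E\sum_{\text{sound fresh legs}}\text{width}\ \le\ 8U+2+2W\cdot\frac1W\ \lesssim\ U.\tag{6}$$
By Lemma 4(b), the expected number of interrupted fresh legs is therefore $O(U)$.

At most $K$ legs are not fresh, and all but at most $K$ legs follow an interrupted leg. So a run has $O(K+U)$ legs in expectation. By Lemma 4(d), its expected cost is $O(B(K+U))$.

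By Markov's inequality and Lemma 3(b), each run is aborted with conditional probability $O((K+U)/W)$, which is at most $1/2$. All runs after the first thus have total expected cost $O(B(K+U)^2/W)=O(B)$. From now on we consider only the first run.

**Step 2: recovery legs.** Let $I_j$ indicate that the scouting stage of epoch $j$ is completed with sound legs only. By Lemma 4(a), a sound scouting leg $(\sigma,f)$ has conditional expected width at least $\mu_\sigma(f)/\kappa$. So (6) gives
$$\mathbb E\sum_jI_jN_j\bar\mu_j\lesssim U.\tag{7}$$
A sound measuring leg of epoch $j$ occurs only if $I_j=1$, and its conditional expected width is at most $\kappa\bar\mu_j$. By (6), (7) and Lemma 4(b), the expected number of interrupted legs of all kinds is $O(U)$. Every recovery leg follows an interrupted leg. By Lemma 4(d), the recovery legs have expected cost $O(BU)$.

**Step 3: one main leg.** Say that an epoch *passes* if it is completed, all its legs are sound, and the conclusion of Lemma 5 holds. Let $O_j$ be the event that epochs $0,\dots,j-1$ pass. On $O_j$ we have $f^*\in\mathcal F_j$. For a large absolute constant $C_1$, put
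$$\epsilon_0=50B,\qquad\epsilon_{j+1}=C_1B\Big(\sqrt{\gamma_jD/N_j}+\bar\mu_j\Big).$$

*Claim.* On $O_j$, every sound main leg in epoch $j$ or later has conditional expected cost at most $V^*(s_{\rm init})+2\epsilon_j$.

For $j=0$ this follows from Lemma 4(d). Now assume $O_{j+1}$ and let $f,f'\in\mathcal F_{j+1}$. We have $\mathcal F_{j+1}\subseteq\mathcal F_j\cap\mathcal C_{\sigma_j}=\mathcal G_{\sigma_j}$, so $\mu_{\sigma_j}(f)\le\bar\mu_j$. Lemmas 4(a–c) and 5 show that the leg $(\sigma_j,f)$ from $s_{\rm init}$ satisfies
$$\mathbb E_{f'}[\text{cost}]+100B\,\mathbb P_{f'}(\text{interrupted})\le V_f(s_{\rm init})+\epsilon_{j+1}.\tag{8}$$

First apply (8) to the leg $(\sigma_j,f^*)$ run in the model $f$. By the Bellman inequality for $f$, and since $V_f\le B$, its left side is at least $V_f(s_{\rm init})$. Hence $V_f(s_{\rm init})\le V^*(s_{\rm init})+\epsilon_{j+1}$ for every $f\in\mathcal F_{j+1}$.

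Next let $(\sigma,f)$ be a sound main leg in epoch $j+1$ or later. Since $f^*\in\mathcal C_\sigma\cap\mathcal F_{j+1}$, the definition of $\mathcal G_\sigma$ gives $f\in\mathcal F_{j+1}$. Realize $(\sigma,f)$ and $(\sigma_j,f)$ on one trajectory of $\pi_f$. The former can outlast the latter only if the latter is interrupted. Its expected remaining cost is then at most $100B$, by Lemma 4(d). Its expected cost is therefore at most the left side of (8) with $f'=f^*$. This proves the claim.

**Step 4: summation.** Assign each sound main leg to the largest $j$, not exceeding its epoch, for which $O_j$ holds. At most $2N_j$ main legs of epoch $j$ are assigned to $j$. Legs of later epochs, of which there are at most $K$, are assigned to $j$ only if the exceptional event of Lemma 5 occurs in epoch $j$. That event has conditional probability at most $N_j/K$, and $\epsilon_j\mathbf 1_{O_j}$ is determined before epoch $j$. By the claim and (7),
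$$\mathbb E\sum_{\text{sound main legs}}\big(\text{cost}-V^*(s_{\rm init})\big)\le6\sum_{j:N_j\le K}N_j\,\mathbb E[\epsilon_j\mathbf 1_{O_j}]\lesssim B\sum_{j:N_j\le K}\sqrt{N_j\gamma_jD}+BU.$$
Since $N_j=2^j$ and $\gamma_j\lesssim D(1+\log(K/N_j))$, the last sum is $O(D\sqrt K)$.

There are at most $K$ main legs, and $V^*\ge0$. Adding the costs from Steps 1 and 2 completes the proof. ∎

**Delayed communication.** The proof takes each average to be completed between two steps. Suppose instead that it takes $\Gamma$ steps. A step with $\chi_t=1$ already ends its leg. The agents can then play a default action for $\Gamma$ steps, exclude those steps from the run, and resume with a recovery leg. This adds at most $D\Gamma$ to the cost and at most $D\le U$ legs to the counts above. On a fixed connected graph, a spanning tree gives $\Gamma\le2n$, so the bound of Theorem 3 is unchanged.

## D Proof of intermediate lemmas

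### D.1 Proof of Lemma 1

The probabilities are valid because $\eta+\ell\le1/2$. Put
$$\theta=\big(x,\ \|x\|^2/m,\ 1\big),\qquad v(a)=\frac1{16m}\big(-2a,\ m,\ \|a\|^2\big).$$
Then $\ell(a,x)=\langle v(a),\theta\rangle$, $\|\theta\|^2\le D$ and $\|v(a)\|\le1/6$.

Let $P_0$ be the kernel obtained by replacing $\ell$ with $0$, and let $e_D$ be the last basis vector. Take
$$\phi(s'|s,a)=P_0(s'|s)\,e_D+(1-\eta)\mathbf 1\{s=\mathbf o\}\big(\mathbf 1\{s'=\mathbf b\}-\mathbf 1\{s'=\mathbf o\}\big)v(a).$$
This gives the stated kernel, and $\|\sum_{s'}\phi V\|\le7B/6\le B\sqrt D$. The cost is a multiple of the single feature $\mathbf 1\{s\ne\mathbf g\}$. ∎

### D.2 Proof of Lemma 2

We follow the van Trees argument [7]. Let $q$ be the joint density of $x$ and $y_1,\dots,y_{t-1}$. It vanishes on the boundary of the cube, and $a_t$ depends only on the $y_i$. Integration by parts gives $\mathbb E\langle a_t-x,\nabla_x\log q\rangle=m$. By Cauchy–Schwarz,
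$$m^2\le16m\,\mathbb E\,\ell(a_t,x)\cdot\mathbb E\|\nabla_x\log q\|^2.$$

The vector $\nabla_x\log q$ is the sum of the prior score and the scores of the $y_i$. Given $x$, the latter are martingale differences, so the second moments add. The prior contributes $\pi^2m$.

We have $\|\nabla_x\ell\|^2=\ell/(4m)$. With $\ell=\ell(a_i,x)$, the observation $y_i$ therefore contributes
$$\mathbb E\,\frac{\ell/(4m)}{(\eta+\ell)(1-\eta-\ell)}\le\frac1{2m}\min\{1,\mathbb E\,\ell/\eta\}.$$
Since $16\pi^2\le160$, we obtain
$$\mathbb E\,\ell(a_t,x)\ge\frac{m^2}{160m^2+8\min\{t-1,\ S_{t-1}/\eta\}}.$$

Bounding the minimum by $t-1$ and comparing the sum with an integral gives the first claim. Bounding it by $S_T/\eta$ gives $160m^2S_T+8S_T^2/\eta\ge Tm^2$. One of the two terms on the left is at least $Tm^2/2$, which gives the second claim. ∎

### D.3 Proof of Lemma 3

We first record facts that hold for any ellipsoid containing the parameter $\theta$ of a model. Let $p=\langle\phi,\theta\rangle$. Since $p\geq0$ and $|p-\langle\phi,\hat\theta\rangle|\le r$,
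$$\max\{p,r\}\le M\le p+2r,\qquad M\le2p+4r^2/M.\tag{9}$$
The last inequality uses $2r\le M/2+2r^2/M$.

When $s'$ is drawn from $p$, we have $\mathbb Ez=J\theta$, $\mathbb Ezz^\top\preceq J$ and $\|z\|_{\Sigma^{-1}}\le1$. Hence $\xi=z-J\theta$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top\preceq J,\qquad\|\xi\|_{\Sigma^{-1}}\le2.\tag{10}$$

**(a)** By (4),
$$\log\det\Sigma_{t+1}-\log\det\Sigma_t\ge\log(1+u_t/\beta)-u_t/(4\beta)\ge u_t/(4\beta).$$
Since $M\ge r\ge\|\phi\|/\sqrt{\operatorname{tr}\Sigma_t}$, (3) gives $\operatorname{tr}J_t\le D\sqrt{\operatorname{tr}\Sigma_t}$. Thus $\operatorname{tr}\Sigma_{t+1}\le\operatorname{tr}\Sigma_t+\sqrt{\operatorname{tr}\Sigma_t}$, and $\operatorname{tr}\Sigma_t\le t^2$ by induction.

A run has at most $HW+1$ steps. Summing gives $\sum_tu_t\le4\beta D\log(9\beta H^2W^2)$. Also $\sum_t\chi_t\le D$.

**(b)** Let $\Delta_t=\theta^*-\hat\theta_t$ and $Z_t=\beta\|\Delta_t\|^2_{\Sigma_t}$. Then $Z_1\le4D$, and $\theta^*\in\mathcal E_t$ exactly when $Z_t\le\beta$.

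Suppose that $Z_t\le\beta$. Condition on the past and drop the index $t$. Put $y=\widetilde\Sigma^{-1}\Sigma\Delta$, $q=y^\top Jy$ and $\rho=e^{-u/(4D\beta)}$. By (4), $\Delta_{t+1}=y-\widetilde\Sigma^{-1}\xi/\beta$. Moreover,
$$\|\Delta\|_\Sigma^2=y^\top\widetilde\Sigma\Sigma^{-1}\widetilde\Sigma y\ge\|y\|^2_{\widetilde\Sigma}+q/\beta.$$
It follows that $\|y\|_\Sigma\le1$ and
$$Z_{t+1}\le\rho(Z-q+X),\qquad\text{where }X=-2\langle y,\xi\rangle+\|\xi\|^2_{\Sigma^{-1}}/\beta.$$

By (10), $|X|\le5$, $\mathbb EX\le u/\beta$ and $\mathbb EX^2\le8q+2u/\beta$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\mathbb Ee^{\rho X/8}\le e^{\rho q/8+u/(4\beta)}$. Since $\rho\le1-u/(8D\beta)$,
$$\mathbb Ee^{Z_{t+1}/8}\le e^{Z/8}\exp\Big(\frac u{4\beta}\Big(1-\frac Z{16D}\Big)\Big)\le e^{Z/8}+e^{2D}u.$$
For the last step, treat $Z\ge16D$ and $Z<16D$ separately.

Stop at the first time that $Z_t>\beta$, or at the end of the run. By optional stopping and (a), the former occurs with probability at most $e^{2D-\beta/8}(1+U)=(1+U)/W^2\le1/W$.

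**(c)** The width is at most $2$, so we may assume that $\sum(u_t+\chi_t)<1$ over the leg. Then every $\chi_t$ is zero, so $h_t^\sigma=u_t^\sigma$.

Since $\Sigma_{t+1}\preceq(1+u_t/\beta)\Sigma_t$, we have $\Sigma_t\preceq4\Sigma^\sigma$ during the leg, and so $r^\sigma\le2r_t$. Apply (9) to both ellipsoids, with the true $p$:
$$\frac{(r^\sigma)^2}{M^\sigma}\le\frac{2(r^\sigma)^2}{p+r^\sigma}\le\frac{8r_t^2}{p+2r_t}\le\frac{8r_t^2}{M_t}.$$
Hence $h_t^\sigma\le8u_t$. ∎

### D.4 Proof of Lemma 4

We drop the superscript $\sigma$ and write $p=P_{f'}$. Any two parameters in the ellipsoid are at $\Sigma$-distance at most $2$.

**(a)** The event $\{t\le\tau\}$ and the pair $(s_t,a_t)$ are determined by $s_1,\dots,s_t$. On that event, the likelihoods of this path under $f'$ and $f''$ are within a factor $\kappa$. Sum over paths and over $t$.

**(c) and (d)** Write $V=V_f$ and $c_t=c_{f'}(s_t,a_t)$. Let $\bar V_t$ and $v_t$ be the conditional mean and variance of $V(s_{t+1})$. Put
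$$e_t=c_t+\bar V_t-V(s_t),\qquad q_t=\Delta^\top J_t\Delta\le4h_t.$$

If $h_t=1$, then $|e_t|\le2B$. If $h_t<1$, then $\lambda=1$ and the costs of $f$ and $f'$ agree at $(s_t,a_t)$. In that case $e_t=\sum_{s'}\langle\phi,\Delta\rangle(V(s')-\bar V_t)$. By Cauchy–Schwarz and (9),
$$e_t^2\le q_t\sum_{s'}M\,(V(s')-\bar V_t)^2\le q_t(2v_t+4B^2h_t).$$
In both cases,
$$|e_t|\le\sqrt{2q_tv_t}+4Bh_t.\tag{11}$$

Let $\mathsf C,\mathsf E,\mathsf V$ be the expected sums of $c_t,|e_t|,v_t$ over $t\le\min\{\tau,k\}$, for a fixed $k$. Telescoping $V$ gives $\mathsf C\le V(s_1)+\mathsf E$. Also $V(s_t)^2-\bar V_t^2\le2B(c_t+|e_t|)$, so telescoping $V^2$ gives
$$\mathsf V\le B^2+2B(\mathsf C+\mathsf E)\le3B^2+4B\mathsf E.$$
By (11),
$$\mathsf E\le\sqrt{2Q\mathsf V}+4B\mu\le B\sqrt{6Q}+\mathsf E/2+4BQ+4B\mu.$$
Since $Q\le4\mu$, we get $\mathsf E\le5B\sqrt Q+40B\mu$. Letting $k\to\infty$ proves (c).

As $\mu\le2$ and $Q\le8$, the expected cost is at most $100B$. In particular, $\mathbb E\tau<\infty$. The same computation, conditioned on an initial part of the leg, proves (d).

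**(b)** At a step with $h_t<1$, call a successor $s'$ *rough* if $p<4r$ and *smooth* otherwise. By (9), $M\le6r$ for rough successors and $M\le3p/2$ for smooth ones. Hence
$$\sum_{\rm rough}r\le6h_t,\qquad\sum_{\rm rough}p\le24h_t,\qquad\sum_{\rm smooth}r^2/p\le\tfrac32h_t.$$
Let $\zeta_t=\phi/p$, evaluated at the observed transition, if $h_t<1$ and the successor is smooth. Let $\zeta_t=0$ otherwise. Put $Y=\sum_{t\le\tau}(\zeta_t-\mathbb E_t\zeta_t)$, where $\mathbb E_t$ conditions on the path up to $s_t$.

By Markov's inequality and orthogonality of martingale differences, the following events have the stated probability bounds.

| Event | Probability at most |
|---|---|
| $\sum_{t\le\tau}h_t\ge1$ | $\mu$ |
| a rough successor occurs | $24\mu$ |
| $\sum_{t\le\tau}\lVert\zeta_t\rVert^2_{\Sigma^{-1}}\ge1$ | $3\mu/2$ |
| $\lVert Y\rVert_{\Sigma^{-1}}\ge1$ | $3\mu/2$ |

Suppose that none of them occurs. For any $f''\in\mathcal C_\sigma$, let $\Delta'$ be the difference of the transition parameters of $f''$ and $f'$, and put $x_t=\langle\zeta_t,\Delta'\rangle$. The likelihood ratio of $f''$ to $f'$ is $\prod_t(1+x_t)$, where $|x_t|\le1/2$ and $\sum_tx_t^2\le4$.

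Since $\sum_{s'}\langle\phi,\Delta'\rangle=0$, we have $|\mathbb E_tx_t|=|\sum_{\rm rough}\langle\phi,\Delta'\rangle|\le12h_t$. Therefore $|\sum_tx_t|\le2+12$. As $|\log(1+x_t)-x_t|\le x_t^2$, the log-likelihood ratio is at most $18$ in absolute value.

Any two likelihoods are thus within a factor $e^{36}$. Neither stopping rule 2 nor stopping rule 3 applies, so the leg ended at $\mathbf g$. ∎

### D.5 Proof of Lemma 5

We drop the indices $j$ and $\sigma_j$, and write $A_k=A(f_k)$.

**The design.** The numbers $\operatorname{tr}(\Lambda^{-1}A_k)$ sum to at most $D$, and each is at most $2/\gamma\le1/2$. Let $x$ be the smallest, attained at $k$. For $f\in\mathcal G_\sigma$, maximality of the determinant gives
$$\det\Lambda\ge\det\big(\Lambda-A_k+A(f)\big)\ge(1-x)\big(1+\operatorname{tr}(\Lambda^{-1}A(f))\big)\det\Lambda.$$
Hence
$$\operatorname{tr}(\Lambda^{-1}A(f))\le\frac x{1-x}\le\frac{2D}N.\tag{12}$$

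**The empirical matrix.** The $N$ main legs start at $s_{\rm init}$ and use a fixed snapshot, so we may sample them independently in advance. Put $\Lambda_*=\gamma\Sigma+\mathbb E\hat J$. By Lemma 4(a), $\kappa^{-1}\Lambda\preceq\Lambda_*\preceq\kappa\Lambda$.

We use the following case of the matrix Chernoff bound [19, Theorem 1.1]. Let $0\preceq X_k\preceq RI$ be independent $D\times D$ matrices with $\mathbb E\sum_kX_k=I$. Then $\frac12I\preceq\sum_kX_k\preceq2I$ with probability at least $1-2De^{-1/(8R)}$.

Each leg contributes at most $2\Sigma\preceq(2/\gamma)\Lambda_*$ to $\hat J$. Apply the bound to these contributions and to $\gamma$ copies of $\Sigma$, all conjugated by $\Lambda_*^{-1/2}$. With probability at least $1-2De^{-\gamma/16}$,
$$\tfrac12\Lambda_*\preceq\gamma\Sigma+\hat J\preceq2\Lambda_*.\tag{13}$$

**The noise.** We have $\hat z-\hat J\theta^*=\sum_t\xi_t$. Fix $y$ with $\|y\|_{\Lambda_*}=1$, and let $\alpha=\sqrt\gamma/2$. By (10), $|\alpha\langle y,\xi_t\rangle|\le1$, and
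$$\exp\Big(\sum_t\big(\alpha\langle y,\xi_t\rangle-\alpha^2y^\top J_ty\big)\Big)$$
is a nonnegative supermartingale. With probability at least $1-e^{-\gamma/2}$, we therefore have $\sum_t\langle y,\xi_t\rangle\le\alpha y^\top\hat Jy+\sqrt\gamma$. Under (13), the right side is at most $2\sqrt\gamma$.

Take a union bound over a $\frac12$-net of the $\Lambda_*$-unit sphere with at most $5^D$ points. The total failure probability is at most $2De^{-\gamma/16}+5^De^{-\gamma/2}\le N/K$. Outside this event, (13) holds and $\|\hat z-\hat J\theta^*\|^2_{\Lambda_*^{-1}}\le16\gamma$. Since $\Lambda^{-1}\preceq\kappa\Lambda_*^{-1}$, we get $f^*\in\mathcal F_{j+1}$.

**Conclusion.** Let $f,f'\in\mathcal F_{j+1}$ and $\Delta=\theta-\theta'$. Then $\|\Delta\|_\Sigma\le2$ and $\|\hat J\Delta\|_{\Lambda^{-1}}\le8\sqrt{\kappa\gamma}$. By (13),
$$\frac1{2\kappa}\|\Delta\|_\Lambda^2\le\Delta^\top(\gamma\Sigma+\hat J)\Delta\le4\gamma+8\sqrt{\kappa\gamma}\,\|\Delta\|_\Lambda.$$
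So $\|\Delta\|_\Lambda^2\lesssim\gamma$. Since $f\in\mathcal F_j\cap\mathcal C_\sigma=\mathcal G_\sigma$, (12) gives
$$\|\Delta\|^2_{A(f)}\le\operatorname{tr}(\Lambda^{-1}A(f))\,\|\Delta\|^2_\Lambda\lesssim\gamma D/N.\qquad∎$$
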